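# Maximal Inequalities and the Critical Dependence Exponent for Local Linear Estimation under Near-Epoch Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper makes two contributions. The first is a Bernstein-type maximal inequality for irregularly spaced random fields that are algebraically near-epoch dependent (NED) on an $\alpha$-mixing field. It measures test functions by a transport modulus in place of a Lipschitz constant, and its dependence conditions do not worsen with the polynomial size of the class. The second is the exact decay exponent above which the local linear estimator attains the optimal uniform rate. Yuan and Spindler (2022) gave a sufficient exponent, proportional to the effective dimension of the locations. We show that the relevant dimension is the growth dimension $\delta$, which can be smaller and need not be an integer. We also determine the best constant of proportionality, which is the maximum of five explicit terms. For $L^2$-NED data with $D$ regressors and smoothness $s\le2$, the critical exponent tends to $\delta\,(\frac12+\max\{\frac1D,\frac D{2s}\})$ as the number of moments grows. Above the critical exponent, the optimal rate holds with no extra logarithm. Below it, every regular design carries an array for which the rate fails by a power of the sample size.

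## 1 Introduction

Many models for time series and spatial data are not mixing, although each observation is well approximated by a function of nearby innovations. Near-epoch dependence formalizes this property. It goes back to Ibragimov (1962) and McLeish (1975), and Jenish and Prucha (2012) developed it for irregularly spaced random fields. Xu and Lee (2018) proved an exponential inequality in that setting.

Kernel regression under NED was studied by Lu and Linton (2007) and Li, Lu and Linton (2012) for time series, and by Jenish (2012) for spatial data. Yuan and Spindler (2022) examined when the local linear estimator attains the optimal uniform rate of Stone (1982). They introduced an *effective dimension* $d_2$, the least dimension for which boundedly many thickened affine subspaces cover the locations. When the NED and mixing coefficients decay as $r^{-\gamma}$, their sufficient condition is that $\gamma/d_2$ exceed an explicit constant.

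This suggests a question: **how much decay does one dimension of the sampling design really cost, and which dimension should be counted?**

To our knowledge, the literature does not answer it. The results above are sufficient conditions. So are those of Hansen (2008), Kurisu and Matsuda (2022) and Matsuoka and Torrent (2026), which concern mixing data. Phandoidaen and Richter (2021) obtain uniform kernel rates under algebraic functional dependence, but they use a regular conditional density, which NED does not supply. The maximal inequalities of Deb and Mukherjee (2024) and of Dedecker, Kroll, Merlevède and Wendler (2026) require the observations themselves to be mixing. Sharp transitions are known for special models, such as linear processes (Hall and Hart, 1990).

We answer the question in two steps. First, we prove a maximal inequality that treats the NED error as a budget for transporting observations. Second, we apply it to kernel averages and show by counterexamples that the resulting exponent cannot be lowered. For example, take $L^2$-NED data with three regressors, smoothness two and four moments. The earlier sufficient condition is $\gamma>99\,d_2$, while the critical value is $5\delta$, with $\delta\le d_2$.

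Section 2 describes the locations and the dependence conditions. Section 3 gives the inequalities, Section 4 determines the critical exponent, and Section 5 concludes. All proofs are in the Appendix.

## 2 NED Random Fields on Sets of Polynomial Growth

Throughout, $C$ and $c$ are positive constants that do not depend on $N$ and may change from line to line. We write $a\ll b$ if there is $c>0$ such that $a\le N^{-c}b$ for all large $N$, uniformly in the other variables. An event holds *with high probability* (w.h.p.) if its complement has probability $\ll1$.

### 2.1 Growth of the Locations

**Assumption 1.** The set $\Gamma_N\subset\mathbf R^d$ consists of $N$ deterministic locations. For some $\delta>0$, the *growth dimension*,
$$|\Gamma_N\cap B(x,r)|\le Cr^\delta\qquad(x\in\mathbf R^d,\ r\ge1).$$

**Definition 1.** Such a design is *$\delta$-regular* if also $|\Gamma_N\cap B(x,r)|\ge cr^\delta$ for $x\in\Gamma_N$ and $1\le r\le\operatorname{diam}\Gamma_N$.

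Uniformly separated locations of effective dimension $d_2$ satisfy Assumption 1 with $\delta=d_2$. The growth dimension can be smaller. Unit-spaced points on a growing circle are $1$-regular, and the vertices of a growing Sierpiński gasket are $\log_23$-regular, although $d_2=2$ in both cases. By contrast, unit-spaced points on an Archimedean spiral are $2$-regular. Our results show that sampling along this curve is as demanding as sampling a square.

### 2.2 NED Conditions and Local Copies

Let $(Z_i)$ and $(\epsilon_i)$ be triangular arrays indexed by $\Gamma_N$. Let $\mathcal F_i(r)$ be the $\sigma$-field generated by the $\epsilon_j$ with $\|j-i\|\le r$. Write
$$\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|.$$

**Assumption 2.** The $Z_i$ are integrable random vectors with a common law $P$ that does not depend on $N$. There are $1\le p<\infty$ and $\gamma_Z,\gamma_\epsilon>0$ such that, for $r>0$ and disjoint $I,J\subset\Gamma_N$,
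$$\|Z_i-E[Z_i\mid\mathcal F_i(r)]\|_p\le Cr^{-\gamma_Z},\qquad
\alpha(\sigma(\epsilon_I),\sigma(\epsilon_J))\le C\operatorname{dist}(I,J)^{-\gamma_\epsilon}.$$

With $\gamma_Z=\gamma_\epsilon$, this is the dependence condition in Section 4 of Yuan and Spindler (2022). Its mixing part holds for every $\gamma_\epsilon$ when the innovations are independent. We put $g=\gamma_Z/\delta$.

**Definition 2.** A finite family of $\sigma$-fields is *$a$-interlaced* if the $\sigma$-fields generated by any two disjoint subfamilies have $\alpha$-coefficient at most $a$.

The next proposition approximates the field at finitely many scales without changing joint laws inside a cell.

**Proposition 1.** *Let Assumptions 1 and 2 hold and fix an integer $L\ge1$. Put $\eta=1/L$, $n_k=N^{k\eta}$ for $1\le k\le L$, and $n_{L+1}=N$. On an enlarged probability space there are nested partitions $\mathcal Q_1,\dots,\mathcal Q_{L+1}=\{\Gamma_N\}$ and arrays $Z^1,\dots,Z^{L+1}=Z$ with the following properties.*

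1. *If $Q\in\mathcal Q_k$, then $|Q|\le Cn_k$, and $(Z_i^k)_{i\in Q}$ has the law of $(Z_i)_{i\in Q}$.*
2. *$\|Z_i^k-Z_i\|_p\le Cn_k^{-g}$.*
3. *For $Q\in\mathcal Q_k$ let $\mathcal G_Q=\sigma(Z_i^l:i\in Q,\ l\le k)$. Then $\mathcal Q_k$ splits into at most $4^d$ colour classes, in each of which the $\mathcal G_Q$ are $Cn_k^{-\gamma_\epsilon/\delta}$-interlaced.*

Cells of different levels are regarded as distinct. The *children* of $Q\in\mathcal Q_k$ are the cells of $\mathcal Q_{k-1}$ that it contains.

**Definition 3.** The *transport modulus* of a bounded continuous function $f$ is
$$\omega_f(t)=\sup\{E|f(Z')-f(Z)|:\ Z\sim P,\ E\|Z'-Z\|^p\le t\}.$$
For $\theta\ge0$, put
$$\phi_{f,\theta}(z)=\sup_{z'}\{|f(z')-f(z)|-\theta\|z'-z\|^p\}.$$

The function $\phi_{f,\theta}$ is lower semicontinuous, takes values in $[0,2\|f\|_\infty]$, and is non-increasing in $\theta$. By definition,
$$|f(z')-f(z)|\le\theta\|z'-z\|^p+\phi_{f,\theta}(z).\tag{1}$$

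**Proposition 2.** *(i) For each $t>0$ there is $\theta\ge0$ with $\theta t+P\phi_{f,\theta}\le\omega_f(t)$.*

*(ii) If $\theta'\ge2^p\theta$, then $\phi_{f,\theta'}(z')\le2\phi_{f,\theta}(z)+2^p\theta\|z'-z\|^p$ for all $z,z'$.*

Part (i) is a version of the duality used in distributionally robust optimization (Blanchet and Murthy, 2019; Gao and Kleywegt, 2023).

## 3 Bernstein-type Maximal Inequalities for NED

The usual argument approximates the field at one scale, couples blocks with independent copies, and takes a union bound over functions. This multiplies the NED error by a Lipschitz constant. It also multiplies the mixing coefficient by the number of blocks and the number of functions. Under algebraic decay, each of these factors changes the exponent.

### 3.1 The Approach

We telescope over several scales, as in McLeish (1975) and Liu, Xiao and Wu (2013). Inequality (1) splits each increment into a transport cost and a function of the more local copy. That function is a sum over nearly independent children, so it can be controlled recursively.

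To handle mixing, we split the cells at random into a bounded number of groups. Random splitting under interlaced mixing is due to Bradley (1992); see also Bryc and Smoleński (1993). We then discard a single small event that serves all functions at once. This step is in the spirit of the two-part mixing condition of Bradley and Peligrad (1986).

**Theorem 1.** *Let $(\mathcal G_j)$ be $\rho^2$-interlaced, where $0<\rho<1$. Let $F$ be an index set with $|F|\le\rho^{-l}$ for an integer $l\ge1$. Let $\xi_{j,f}$ be $\mathcal G_j$-measurable and $S_f=\sum_j\xi_{j,f}$. Suppose that*
$$\mathbb P\Big(\max_{j,f}|\xi_{j,f}|>b\Big)\le\rho^2,\qquad \max_f\,\mathbb P\Big(\sum_j\xi_{j,f}^2>\sigma^2\Big)\le\frac12 .$$
*Then, with $C_l$ depending only on $l$,*
$$\mathbb P\Big(\max_f|S_f-\operatorname{med}S_f|>C_l\big(\sigma\sqrt{\log(1/\rho)}+b\log(1/\rho)\big)\Big)\le C_l\,\rho .$$

Our main inequality follows from Theorem 1 and the recursion over scales.

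**Theorem 2.** *Let Assumptions 1 and 2 hold. Let $F=F_N$ consist of at most $N^C$ bounded continuous functions. Let $\nu=\nu_N$ satisfy $N^{-1}\ll\nu\ll\min\{1,N^{\gamma_\epsilon/\delta-1}\}$, and put $\sigma^2=N\nu$. Assume the following, uniformly in $f\in F$.*

**F1.** *$\|f\|_\infty\ll\sigma$, $\ P|f|+Pf^2\le C\nu$, and $E|f(Z_i)f(Z_j)|\le C\nu^2$ for $i\ne j$.*

**F2.** *$n\,\omega_f(Nn^{-1-gp})\ll\sigma$ for $1\le n\le N$.*

**F3.** *For each $n\in[1/\nu,N]$, one can write $f=f_1+f_2$, with $f_1$ bounded and continuous, so that $Pf_2^2\le C\nu/n$ and $n\,\omega_{f_1}(\tau n^{-gp})^2\ll\tau\nu$ for all $\tau\ge1$.*

*Then $S_f=\sum_if(Z_i)$ satisfies $\max_fE|S_f-NPf|\le C\sigma$, and w.h.p.*
$$\max_{f\in F}|S_f-NPf|\le C\sigma\sqrt{\log N}.$$

At the scale of $n$ locations, NED leaves a transport budget of $n^{-gp}$ per observation. Condition F2 says that spending the budget of the whole sample on one cell has negligible effect. Condition F3 says that spreading it over the cells does not increase the order of the variance.

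The proof uses mixing only at distances that are positive powers of $N$. It therefore also allows a factor $(|I|+|J|)^\tau$ in the mixing bound, provided the decay in distance is faster than every power.

## 4 Application to the Local Linear Conditional Mean Estimator

Let $Z_i=(X_i,Y_i)\in\mathbf R^D\times\mathbf R$ have the law of $(X,Y)$, and let $m(x)=E[Y\mid X=x]$. Put $U(u)=(1,u^T)^T$ and $u_i=(X_i-x)/h$. The local linear estimator is $\hat m(x)=\mathbf e_1^T\Sigma_N(x)^{-1}T_N(x)$, where
$$\Sigma_N(x)=\frac1{Nh^D}\sum_iK(u_i)U(u_i)U(u_i)^T,\qquad T_N(x)=\frac1{Nh^D}\sum_iK(u_i)U(u_i)Y_i .$$
We set $\hat m(x)=0$ if $\Sigma_N(x)$ is singular. Fix $0<s\le2$, and put
$$h=(\log N/N)^{1/(2s+D)},\qquad q_0=2+D/s .$$

**Assumption 3 (Kernel).** $K$ is nonnegative, even, Lipschitz and supported in $[-1,1]^D$, with $\int K=1$.

**Assumption 4 (Moments and densities).** For some $q>q_0$, $E|Y|^q<\infty$. The densities $f_X$ of $X$ and $f_{ij}$ of $(X_i,X_j)$, $i\ne j$, exist and satisfy
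$$E[1+|Y|^q\mid X=u]\,f_X(u)\le C,\qquad E[1+|Y_iY_j|\mid X_i=u,X_j=v]\,f_{ij}(u,v)\le C .$$

**Assumption 5 (Smoothness).** On a neighbourhood of a compact set $\mathcal X$, the density $f_X$ is bounded away from zero and $m$ is Hölder of order $s$. For $s>1$, this means that $\nabla m$ is Hölder of order $s-1$.

Assumption 4 is of the type used by Hansen (2008), and $q>q_0$ is condition R1 of Yuan and Spindler (2022). We also bound $f_{ij}$ from above and $f_X$ from below, in order to invert $\Sigma_N$. The range $s\le2$ is the one in which this estimator has bias $O(h^s)$.

Define
$$\kappa_0=\frac{2s}{2s+D},\qquad \kappa_1=\frac1p+\frac1D,\qquad \kappa_2=\frac{1+s+D/p}{2s+D},$$
$$\kappa_3=\frac1p\Big(2+\frac{(2-p)_+}{q-2}\Big),\qquad \kappa_4=\frac{q_0-1}{p}\max\Big\{1,\frac{q-p}{q-q_0}\Big\}.$$
Put $\kappa_Z=\max\{\kappa_1,\kappa_2,\kappa_3,\kappa_4\}$ and $\kappa=\max\{\kappa_0,\kappa_Z\}$.

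**Theorem 3.** *Let Assumptions 1–5 hold with $\gamma_Z>\delta\kappa_Z$ and $\gamma_\epsilon>\delta\kappa_0$. Then*
$$\sup_{x\in\mathcal X}|\hat m(x)-m(x)|=O_{\mathbb P}\Big(\big(\log N/N\big)^{s/(2s+D)}\Big).\tag{2}$$
*Moreover, for every fixed $a>0$, both $\Sigma_N-E\Sigma_N$ and $T_N-ET_N$ have this order uniformly on $\|x\|\le N^a$.*

**Theorem 4.** *Fix a $\delta$-regular design, a kernel satisfying Assumption 3, and $q>q_0$. Suppose that either (i) $\gamma_Z<\delta\kappa_Z$, or (ii) $s\le D$ and $\gamma_\epsilon<\delta\kappa_0$. Then there is an array satisfying Assumptions 2, 4 and 5, with $m\equiv0$, such that for some $c>0$*
$$\liminf_N\ \mathbb P\Big(\sup_{x\in\mathcal X}|\hat m(x)-m(x)|\ge N^c\big(\log N/N\big)^{s/(2s+D)}\Big)>0 .$$
*The constant in Assumption 2 can be taken to be $1$. In case (i) the innovations are i.i.d.*

If $s>D$, then $D=1$ and $\kappa_0<1<\kappa_1$. The two theorems therefore match in all cases when the exponents are equal.

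**Corollary 1.** *On a $\delta$-regular design, let $\gamma_Z=\gamma_\epsilon=\gamma$. The rate (2) holds for every array satisfying the assumptions if $\gamma>\delta\kappa$, and it fails for some such array if $\gamma<\delta\kappa$. For independent innovations, the same is true with $\kappa_Z$ in place of $\kappa$.*

Each of the five terms comes from a different way to defeat the estimator. The last column below gives parameters $(s,D,p)$ for which that term is the strict maximum when $q$ is large.

| Term | Obstruction | Decisive at |
|---|---|---|
| $\kappa_0$ | A rare global event separates typical behaviour from the mean | $(2,2,10)$ |
| $\kappa_1$ | Cells of about $h^{-D}$ locations shift regressors by about $h$ | $(2,1,2)$ |
| $\kappa_2$ | The whole sample shifts regressors in one window by about $h^{1+s}$ | $(1,4,20)$ |
| $\kappa_3$ | Many clusters fall into a fixed window | $(2,1,1)$ |
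| $\kappa_4$ | One cluster falls into a random window | $(2,3,2)$ |

The next table compares $\kappa$ with the bound on $\gamma/d_2$ in conditions R2–R4 of Yuan and Spindler (2022). We take $s=p=2$ and a fixed estimation set, which is the most favourable case for those conditions.

| $D$ | Earlier bound, $q=4$ | $\kappa$, $q=4$ | Earlier bound, $q\to\infty$ | $\kappa$, $q\to\infty$ |
|---|---|---|---|---|
| 1 | $41/3$ | $3/2$ | $9/2$ | $3/2$ |
| 2 | $35$ | $2$ | $8$ | $1$ |
| 3 | $99$ | $5$ | $23/2$ | $5/4$ |

For larger $p$, the constant $\kappa$ can be below one. The optimal rate then holds even though the NED coefficients need not be summable over the locations.

## 5 Discussion and Conclusion

On regular designs, the geometry of the locations enters the critical exponent only through the growth dimension. Each unit of that dimension costs exactly $\kappa$ units of algebraic decay. The four terms that make up $\kappa_Z$ are already needed for independent innovations. For kernel averages, polynomial expansion of the estimation set does not change the exponent.

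The results have several limits. We do not decide the boundary case $\gamma=\delta\kappa$. When the two exponents vary separately and $D=1<s$, we do not claim that the condition on $\gamma_\epsilon$ is sharp. The counterexamples are triangular arrays, as the spatial NED framework allows. Stationarity could change the answer, particularly since it links interlaced $\alpha$-mixing to $\rho$-mixing (Bradley, 1993). Finally, the threshold concerns the local linear estimator, and a robust estimator might tolerate more dependence.

## References

Blanchet, J., & Murthy, K. (2019). Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research, 44*, 565–600.

Bradley, R. C. (1992). On the spectral density and asymptotic normality of weakly dependent random fields. *Journal of Theoretical Probability, 5*, 355–373.

Bradley, R. C. (1993). Equivalent mixing conditions for random fields. *Annals of Probability, 21*, 1921–1926.

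Bradley, R. C., & Peligrad, M. (1986). Invariance principles under a two-part mixing assumption. *Stochastic Processes and their Applications, 22*, 271–289.

Bryc, W., & Smoleński, W. (1993). Moment conditions for almost sure convergence of weakly correlated random variables. *Proceedings of the American Mathematical Society, 119*, 629–635.

Deb, N., & Mukherjee, D. (2024). Trade-off between dependence and complexity for nonparametric learning: An empirical process approach. arXiv:2401.08978.

Dedecker, J., Kroll, M., Merlevède, F., & Wendler, M. (2026). The empirical process of strongly mixing data. arXiv:2612.26461.

Gao, R., & Kleywegt, A. (2023). Distributionally robust stochastic optimization with Wasserstein distance. *Mathematics of Operations Research, 48*, 603–655.

Hall, P., & Hart, J. D. (1990). Convergence rates in density estimation for data from infinite-order moving average processes. *Probability Theory and Related Fields, 87*, 253–274.

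Hansen, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory, 24*, 726–748.

Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory of Probability and its Applications, 7*, 349–382.

Jenish, N. (2012). Nonparametric spatial regression under near-epoch dependence. *Journal of Econometrics, 167*, 224–239.

Jenish, N., & Prucha, I. R. (2012). On spatial processes and asymptotic inference under near-epoch dependence. *Journal of Econometrics, 170*, 178–190.

Kurisu, D., & Matsuda, Y. (2022). Local polynomial trend regression for spatial data on $\mathbb R^d$. arXiv:2211.13467.

Li, D., Lu, Z., & Linton, O. (2012). Local linear fitting under near epoch dependence: Uniform consistency with convergence rates. *Econometric Theory, 28*, 935–958.

Liu, W., Xiao, H., & Wu, W. B. (2013). Probability and moment inequalities under dependence. *Statistica Sinica, 23*, 1257–1272.

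Lu, Z., & Linton, O. (2007). Local linear fitting under near epoch dependence. *Econometric Theory, 23*, 37–70.

Matsuoka, D. H., & Torrent, H. S. (2026). Uniform convergence of kernel averages under fixed design with heterogeneous dependent data. arXiv:2603.04681.

McLeish, D. L. (1975). A maximal inequality and dependent strong laws. *Annals of Probability, 3*, 829–839.

Phandoidaen, N., & Richter, S. (2021). Empirical process theory for nonsmooth functions under functional dependence. arXiv:2108.08512.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics, 10*, 1040–1053.

Xu, X., & Lee, L.-F. (2018). Sieve maximum likelihood estimation of the spatial autoregressive Tobit model. *Journal of Econometrics, 203*, 96–112.

Yuan, Z., & Spindler, M. (2022). Bernstein-type inequalities and nonparametric estimation under near-epoch dependence. arXiv:2208.11433.

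## Appendix A. Proofs for Section 2

**Proof of Proposition 1.** The claims are immediate at level $L+1$. For $k\le L$, put $r_k=\lceil N^{\eta/\delta}\rceil^k$, so that $r_k^\delta\asymp n_k$. Let $\mathcal Q_k$ consist of the nonempty intersections of $\Gamma_N$ with the cubes $r_k(a+[0,1)^d)$, $a\in\mathbf Z^d$. Colour them by $a$ modulo $4$. The partitions are nested, and Assumption 1 gives $|Q|\le Cn_k$.

Attach to each cell a uniform variable, independent of everything else. For $Q\in\mathcal Q_k$, let $\mathcal F_Q$ be generated by the innovations within distance $r_k$ of $Q$. Use the uniform variable of $Q$ to draw $(Z^k_i)_{i\in Q}$ from the conditional law of $(Z_i)_{i\in Q}$ given $\mathcal F_Q$. This gives property 1.

For $i\in Q$, the variable $E[Z_i\mid\mathcal F_i(r_k)]$ is $\mathcal F_Q$-measurable. It is therefore at the same $L^p$ distance from $Z^k_i$ as from $Z_i$, which gives property 2.

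Finally, $\mathcal G_Q$ is contained in the $\sigma$-field generated by $\mathcal F_Q$ and the uniform variables of $Q$ and its descendants. The $r_k$-neighbourhoods of cells of one colour are at least $r_k$ apart. Conditioning on the uniform variables shows that adjoining disjoint sets of them does not increase $\alpha$. This gives property 3. ∎

**Proof of Proposition 2.** (i) The function $\omega_f$ is bounded and non-decreasing, and taking mixtures of couplings shows that it is concave. Let $\theta\ge0$ be a supergradient at $t$. Every coupling with $Z\sim P$ and finite cost satisfies
$$E\big[|f(Z')-f(Z)|-\theta\|Z'-Z\|^p\big]\le\omega_f(t)-\theta t .$$
Take a dense sequence $v_1=0,v_2,\dots$, and choose $Z'$ among $Z+v_1,\dots,Z+v_n$ to maximize the integrand. As $n\to\infty$, the left side increases to $P\phi_{f,\theta}$.

(ii) By (1), for every $z''$,
$$|f(z'')-f(z')|\le2\phi_{f,\theta}(z)+\theta\|z''-z\|^p+\theta\|z'-z\|^p .$$
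Now use $\|z''-z\|^p\le2^{p-1}(\|z''-z'\|^p+\|z'-z\|^p)$ and $2^{p-1}+1\le2^p$. ∎

## Appendix B. Proofs for Section 3

We use the classical inequality $|\operatorname{Cov}(\xi,\zeta)|\le4\alpha(\sigma(\xi),\sigma(\zeta))$ for $|\xi|,|\zeta|\le1$ (Ibragimov, 1962). In Lemmas 1 and 2, $F$ is finite, $0<\rho\le1$, and $M=2^l$ for an integer $l\ge1$.

**Lemma 1.** *Let $\mathcal G_1,\dots,\mathcal G_M$ be $a$-interlaced. If $A_{u,f}\in\mathcal G_u$ and $\mathbb P(A_{u,f})\le\rho/2$ for all $u$ and $f$, then*
$$\mathbb P\Big(\bigcup_{f\in F}\bigcap_{u\le M}A_{u,f}\Big)\le|F|\rho^{l+1}+16Ma/\rho .$$

**Proof.** First suppose that $\alpha(\mathcal A,\mathcal B)\le a$, and that the events $A_f\in\mathcal A$ and $B_f\in\mathcal B$ have probability at most $t$, where $0<t\le\rho/2$. We claim that there is $\mathcal N\in\mathcal A\vee\mathcal B$ with
$$\mathbb P(\mathcal N)\le16a/\rho,\qquad \mathbb P((A_f\cap B_f)\setminus\mathcal N)\le\rho t\quad\text{for all }f.\tag{3}$$

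Start with $\mathcal N=\emptyset$. Whenever some $f$ violates the second inequality, add $A_f\cup B_f$ to $\mathcal N$. The procedure stops after selecting, say, $f_1,\dots,f_n$. Put $A'_i=A_{f_i}\setminus\bigcup_{j<i}A_{f_j}$, and define $B_i'$ in the same way. Then $\mathbb P(A_i'\cap B_i')>\rho t$, so
$$\operatorname{Cov}(1_{A_i'},1_{B_i'})\ge\rho t-t^2\ge\rho t/2 .$$
For any signs $\varsigma_i$, the variables $\sum\varsigma_i1_{A_i'}$ and $\sum\varsigma_i1_{B_i'}$ are bounded by one. Averaging their covariance over the signs gives $n\rho t/2\le4a$. Hence $\mathbb P(\mathcal N)\le2nt\le16a/\rho$, which proves (3).

Now pair the $M$ $\sigma$-fields and apply (3) to each pair. The events $(A_f\cap B_f)\setminus\mathcal N$ belong to $M/2$ $\sigma$-fields that are again $a$-interlaced, and their probability bound has gained a factor $\rho$. After $l$ rounds we have discarded $M-1$ events. What remains of each intersection has probability at most $\rho^{l+1}$. ∎

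**Lemma 2 (Trimming).** *Let $(\mathcal G_j)$ be $a$-interlaced, let $\xi_{j,f}\ge0$ be $\mathcal G_j$-measurable, and put $\mu_f=\sum_jE\xi_{j,f}$. Outside an event of probability at most $M^M(|F|\rho^{l+1}+16Ma/\rho)$, the following holds for every $f$. One can delete fewer than $M$ terms from $\sum_j\xi_{j,f}$ so that the remaining sum is at most $4M^2\mu_f/\rho$.*

**Proof.** Put $\lambda_f=2M\mu_f/\rho$, and consider an outcome at which the conclusion fails for some $f$. There are then disjoint index sets $I_1,\dots,I_M$, each with sum greater than $\lambda_f$. Indeed, if $M$ terms exceed $\lambda_f$, take singletons. Otherwise the terms not exceeding $\lambda_f$ have total greater than $2M\lambda_f$, and we can successively form $M$ sets with sums in $(\lambda_f,2\lambda_f]$.

Assign the indices independently and uniformly to $M$ groups. By symmetry, group $u$ receives at least a fraction $1/M$ of the sum over $I_u$ with probability at least $1/M$. These events are independent over $u$. So, with probability at least $M^{-M}$, every group sum exceeds $2\mu_f/\rho$.

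For a fixed assignment, each group sum exceeds $2\mu_f/\rho$ with probability at most $\rho/2$, by Markov's inequality. Lemma 1 and Fubini's theorem finish the proof. ∎

**Lemma 3.** *Let $(\mathcal G_j)$ be $a$-interlaced and let $\xi_j$ be $\mathcal G_j$-measurable. Suppose that $\mathbb P(\sum\xi_j^2>W)\le\pi$ for a random variable $W\ge0$. Then for each $t>0$ there is a constant $\mu$ with*
$$\mathbb P\Big(\Big|\sum\xi_j-\mu\Big|>3t\Big)\le3(EW/t^2+\pi)+4a .$$

**Proof.** Put $\beta=EW/t^2+\pi$. Chebyshev's inequality for random signs and Fubini's theorem give a fixed split into two sums $S',S''$ with $\mathbb P(|S'-S''|>t)\le\beta$. Let $\mu/2$ be a median of $S''$. Then
$$\tfrac12\mathbb P(S'>\mu/2+t)\le\mathbb P(S'>\mu/2+t,\ S''\le\mu/2)+a\le\mathbb P(S'-S''>t)+a .$$
Adding the lower tail gives $\mathbb P(|S'-\mu/2|>t)\le2\beta+4a$. Finally, $S'+S''-\mu=2(S'-\mu/2)-(S'-S'')$. ∎

**Proof of Theorem 1.** We may assume $\rho\le1/36$. Put $M=2^l$, $\lambda=(l+2)\log(1/\rho)$ and $R_f=\sum_j\xi_{j,f}^2$. Assign the indices independently and uniformly to $M$ groups. Write $S_{u,f}$ and $R_{u,f}$ for the parts of $S_f$ and $R_f$ in group $u$.

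Apply Hoeffding's inequality to the assignment. Since $4M|F|e^{-2\lambda}\le\rho^2$, there are a fixed assignment and an event $G$, with $\mathbb P(G^c)\le2\rho^2$, on which
$$|S_{u,f}-S_f/M|\le\sqrt{\lambda R_f},\qquad |R_{u,f}-R_f/M|\le b\sqrt{\lambda R_f}\quad\text{for all }u,f.\tag{4}$$
The second inequality implies $R_f\le2MR_{u,f}+M^2b^2\lambda$. Put
$$v=2M\sigma^2+M^2b^2\lambda,\qquad t=\sqrt{\lambda(2Mv+M^2b^2\lambda)}.$$
Thus $\sqrt{\lambda R_f}\le t$ on $G\cap\{R_{u,f}\le v\}$.

For each $u$, fix another group $u'$ and let $\mu_{u,f}$ be a median of $S_{u',f}$. On $G$, each event in the left column below excludes the event to its right:
$$\begin{array}{ll}
\{R_{u,f}>v\}, & \{R_{u',f}\le\sigma^2\};\\
\{R_{u,f}\le v,\ S_{u,f}>\mu_{u,f}+2t\},\qquad & \{S_{u',f}\le\mu_{u,f}\};\\
\{R_{u,f}\le v,\ S_{u,f}<\mu_{u,f}-2t\}, & \{S_{u',f}\ge\mu_{u,f}\}.
\end{array}$$
Each event on the right has probability at least $1/2$. By mixing, each event on the left has probability at most $2(2\rho^2+\rho^2)$. Their union $A_{u,f}$ depends only on group $u$ and has probability at most $18\rho^2\le\rho/2$.

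On $G\setminus A_{u,f}$, (4) gives $|S_f-M\mu_{u,f}|\le3Mt$. This event has probability greater than $1/2$, so $|S_f-\operatorname{med}S_f|\le6Mt$ on it. By Lemma 1,
$$\mathbb P\Big(\max_f|S_f-\operatorname{med}S_f|>6Mt\Big)\le2\rho^2+\rho+16M\rho .$$
Since $t\le C_l(\sigma\sqrt\lambda+b\lambda)$, the theorem follows. ∎

**Proof of Theorem 2.** In this proof, $c\in(0,1)$ is a fixed constant valid for every $\ll$ in the hypotheses. Apply Proposition 1 with $(2+gp)\eta\le c/4$. Put
$$b=\sigma N^{-c/4}\ge N^\eta,\qquad g'=\min\{1,\gamma_\epsilon/\delta\},\qquad \pi_k=n_k^{-g'}N^{\eta g'/2}\quad(k\le L).$$
Then $N^{-1}\le\pi_k\ll1$. Set $\pi_{L+1}=0$. Write $S^k(Q)=\sum_{i\in Q}f(Z_i^k)$, suppressing $f$. Let $k_0$ be the largest $k$ with $n_k\le1/\nu$, so that $1\le k_0<L$.

Lemma 2, applied in each colour class with $\rho=N^{-\eta g'/2}$ and $l$ large, gives the following statement.

**(T)** Consider polynomially many sums of nonnegative $\mathcal G_R$-measurable terms indexed by cells $R\in\mathcal Q_k$, where $k\le L$. Outside an event of probability $C\pi_k$, each sum is at most $CN^\eta$ times its expectation once at most $C$ exceptional terms are deleted.

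**Step 1 (No cell contributes much).** For $2\le k\le L+1$, put
$$\theta_k=2^{pk}\sigma N^{-1-c}n_k^{gp},\qquad e_k=\sum_{i\in\Gamma_N}\|Z_i^k-Z_i^{k-1}\|^p .$$
By F2 and Proposition 2(i), there is $\theta\ge0$ with $\theta Nn_k^{-gp}+n_kP\phi_{f,\theta}\le\sigma N^{-c}$. This forces $\theta\le\theta_k$, and hence
$$n_kP\phi_{f,\theta_k}\le\sigma N^{-c}.\tag{5}$$
Also $E\theta_ke_k\le C\sigma N^{\eta gp-c}\ll b$, so w.h.p. $\theta_ke_k\le b$ for all $k$.

Let $V_k$ be the maximum of $\sum_{i\in Q}\phi_{f,\theta_k}(Z_i^{k-1})$ over $f\in F$ and $Q\in\mathcal Q_k$. Let $V_k'$ be the same maximum over $Q\in\mathcal Q_{k-1}$. W.h.p.,
$$V_2'\le Cb,\qquad V_k\le C(b+V_k'),\qquad V'_{k+1}\le2V_k+2^p\theta_ke_k .$$
The first bound follows from F1, the second from (T) and (5), and the third from Proposition 2(ii). The number of levels is fixed, so $V_k\le Cb$ for all $k$. By (1), w.h.p.
$$\max_f\max_{Q\in\mathcal Q_k}|S^k(Q)-S^{k-1}(Q)|\le Cb\qquad(2\le k\le L+1).\tag{6}$$

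Next let $M_k=\max_f\max_{Q\in\mathcal Q_k}|S^k(Q)|$. By F1, $M_1\le Cb$. For $2\le k\le k_0$, apply (T) to the sum of $|S^{k-1}(R)|$ over the children of each $Q\in\mathcal Q_k$. That sum has expectation at most $Cn_k\nu\le C$. Together with (6), this gives $M_k\le C(b+N^\eta+M_{k-1})$. Hence w.h.p.
$$M_{k_0}\le Cb.\tag{7}$$

**Step 2 (Sums of squares).** Fix $f$. For $Q\in\mathcal Q_k$, define
$$G_Q=\max_{l\ge k}|S^l(Q)-S^k(Q)|,\qquad \Delta_Q=\max_{l\ge k}|S^l(Q)-S^{k-1}(Q)|\quad(k\ge2).$$
Then $G_Q\le2\Delta_Q$. If $R\in\mathcal Q_j$ and $l\ge j$, the vector $(Z_i^l)_{i\in R}$ has the law of $(Z_i)_{i\in R}$. So F1 gives
$$\sum_{R\in\mathcal Q_j}E\big[S^j(R)^2+G_R^2\big]\le Cv_j,\qquad v_j:=\sigma^2(1+n_j\nu).\tag{8}$$

Let $k>k_0$ and $n=n_k$, and decompose $f$ as in F3. For $Q\in\mathcal Q_k$, put
$$\tau_Q=1+\Big\lfloor\frac{n^{gp}}{|Q|}\sum_{l\ge k}\sum_{i\in Q}\|Z_i^l-Z_i^{k-1}\|^p\Big\rfloor .$$
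Then $E\tau_Q\le CN^{\eta gp}$, and therefore $\mathbb P(\max_Q\tau_Q>N^3)\le C/N$. For every integer $1\le\tau\le N^3$, F3 and Proposition 2(i) give $\theta(\tau)\ge0$ with
$$\theta(\tau)\,\tau n^{-gp}+P\phi_{f_1,\theta(\tau)}\le(\tau\nu N^{-c}/n)^{1/2}.$$

Apply (T) at level $k-1$ to the sums $\sum_{i\in Q}\phi_{f_1,\theta(\tau)}(Z_i^{k-1})$, simultaneously for all $Q$ and $\tau$. Then take $\tau=\tau_Q$. On the non-exceptional children, use (1) for $f_1$ and the triangle inequality for $f_2$. On an exceptional child $R$, bound the increment of $f$ by $G_R$. Outside an event of probability $C\pi_{k-1}$, this gives for all $Q$
$$\Delta_Q\le CN^\eta|Q|\Big(\frac{\tau_Q\nu N^{-c}}n\Big)^{1/2}+\sum_{l\ge k-1}\sum_{i\in Q}|f_2(Z_i^l)|+\sum_{R\text{ exceptional}}G_R .$$

Since $|Q|\le Cn$, the first term has second moment at most $C|Q|\nu N^{(2+gp)\eta-c}\le C|Q|\nu$. The second has second moment at most $C|Q|^2\nu/n\le C|Q|\nu$. The third has at most $C$ summands. Outside the same event, therefore,
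$$\sum_{Q\in\mathcal Q_k}\Delta_Q^2\le W_k+C\sum_{R\in\mathcal Q_{k-1}}G_R^2,\qquad W_k\ge0,\quad EW_k\le C\sigma^2 .$$
Iterate this down to level $j$, using $G_R\le2\Delta_R$, and then apply (8). For $k_0\le j<k\le L+1$ we obtain variables $W_{j,k}\ge0$ with
$$\mathbb P\Big(\sum_{Q\in\mathcal Q_k}\Delta_Q^2>W_{j,k}\Big)\le C\pi_j,\qquad EW_{j,k}\le Cv_j .\tag{9}$$

**Step 3 (Centering).** For $k_0\le j\le L+1$, write
$$S_f=\sum_{R\in\mathcal Q_j}S^j(R)+\sum_{k>j}\sum_{Q\in\mathcal Q_k}\big(S^k(Q)-S^{k-1}(Q)\big).\tag{10}$$
Split each level by colour. This gives boundedly many sums over $C\pi_j$-interlaced families; the top level has one cell and is $0$-interlaced. Apply Lemma 3 to each sum, using (8) and (9).

Any event of probability greater than $1/2$ of the form $\{|S_f-\mu|\le t\}$ forces $|\operatorname{med}S_f-\mu|\le t$. We therefore get
$$\mathbb P(|S_f-\operatorname{med}S_f|>t)\le C(v_j/t^2+\pi_j)\qquad(t>0,\ k_0\le j\le L+1).$$
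Put $t_{k_0}=\sqrt{v_{k_0}}$, $t_{j+1}=\sqrt{v_{j+1}/\pi_j}$ for $k_0\le j\le L$, and $t_{L+2}=\infty$. Integrating the $j$th bound over $[t_j,t_{j+1}]$ gives
$$E|S_f-\operatorname{med}S_f|\le C\sqrt{v_{k_0}}+C\sum_{j=k_0}^L\sqrt{v_{j+1}\pi_j}.$$
Here $v_{k_0}\le2\sigma^2$. By the hypothesis on $\nu$,
$$v_{j+1}\pi_j\le\sigma^2(1+N^{2\eta}\nu N^{1-g'})\le2\sigma^2 .$$
It follows that $E|S_f-NPf|\le C\sigma$.

**Step 4 (The maximum).** Take $j=k_0$ in (10), and again split by level and colour. In each resulting family of sums, (6) and (7) show that all terms are bounded by $Cb$ w.h.p. By (8) and (9), each sum of squares exceeds $C\sigma^2$ with probability at most $1/2$.

Apply Theorem 1 with $\rho$ a sufficiently small negative power of $N$ and $l$ large. Since $b\log N\le\sigma$ for large $N$, there are constants $\mu_f$ such that w.h.p.
$$\max_f|S_f-\mu_f|\le C\sigma\sqrt{\log N}.$$
By Step 3, each $f$ also satisfies $|S_f-NPf|\le C\sigma$ with probability at least $1/2$. The two events intersect, so $|\mu_f-NPf|\le C\sigma\sqrt{\log N}$. ∎

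## Appendix C. Proofs for Section 4

Put $H=1/h$, $\nu=h^D$ and $\sigma^2=Nh^D$. Then
$$N=H^{sq_0}\log N,\qquad \sigma=H^s\sqrt{\log N},\qquad \sigma\sqrt{\log N}=Nh^{D+s}.$$
Let $K_0$ be a Lipschitz function supported in $[-1,1]^D$. For $B\ge1$, let $[y]_B$ be the point of $[-B,B]$ nearest to $y$, and define
$$f_{x,B}(u,y)=K_0((u-x)/h)\,[y]_B .$$

**Lemma 4.** *Under Assumption 4, $\omega_{f_{x,B}}\le C(\omega_1+\omega_2+\omega_3)$ uniformly in $x$ and $B$, where*
$$\omega_1(t)=h^D\min\big\{1,(tH^{p+D})^{1/(p\vee2)}\big\},$$
$$\omega_2(t)=\min\Big\{1,\ \inf_{0<r\le1}\Big[r^D1\{r>2h\}+\big(t\,r^{-(p-D)_+}\log(2/r)\big)^{1/2}\Big]\Big\},$$
$$\omega_3(t)=\min\big\{B,\ t,\ t^{1/p},\ (B^{(2-p)_+}t)^{1/2}\big\}.$$

**Proof.** Write $f=f_{x,B}$. For $z=(u,y)$ and any $z'$, put $w=1+|y|$, $\varrho=\|u-x\|_\infty$ and $e=\|z'-z\|$. Then
$$|f(z')-f(z)|\le C\big[w\min(1,e/h)1\{\varrho\le2h\}+w1\{2h<\varrho\le2e\}+\min(e,B)1\{e\ge1\}\big].$$
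For $\varrho\le2h$, this follows from the Lipschitz property. For $\varrho>2h$, we have $f(z)=0$, and $f(z')\ne0$ requires $e\ge\varrho/2$.

Take expectations under a coupling with $Ee^p\le t$. Assumption 4 gives $Ew^2\le C$ and $E[w^2\mid X=u]f_X(u)\le C$.

The first term has expectation at most $Ch^D$. For its other bound, use Hölder's inequality if $p\ge2$. If $p<2$, use $\min(1,e/h)\le(e/h)^{p/2}$ and Cauchy–Schwarz.

The second term has expectation at most $Ew$. The region $\varrho\le r$ contributes at most $Cr^D1\{r>2h\}$. On the region $\varrho>r$, use $1\{\varrho\le2e\}\le(2e/\varrho)^{p/2}$, Cauchy–Schwarz, and
$$E[w^2\varrho^{-p}1\{\varrho>r\}]\le C+C\int_r^1v^{D-1-p}\,dv\le Cr^{-(p-D)_+}\log(2/r).$$

The third term is bounded pointwise by each of $B$, $e^p$, $e$ and $(B^{(2-p)_+}e^p)^{1/2}$. ∎

**Proof of Theorem 3.**

**Step 1 (Reduction to a finite class).** Put $A=H^{(s+D)/(q-1)}$. Since $q>q_0$, we have $A\ll H^s$. Replacing $Y_i$ by $[Y_i]_A$ changes the sum $\sum_iK_0(u_i)Y_i$, uniformly in $x$, by at most $C\sum_i|Y_i|1\{|Y_i|>A\}$. This has expectation at most $CNA^{1-q}=CNh^{D+s}$.

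Let $F$ consist of the $f_{x,A}$ with $x$ in an $N^{-3}$-net, of polynomial size, of $\{\|x\|\le N^a\}$. Passing to the net changes the sums by $O(1)$, since $A,H\le N$.

Condition F1 follows from Assumption 4. The condition on $\nu$ in Theorem 2 is exactly $\gamma_\epsilon/\delta>\kappa_0$.

**Step 2 (Condition F3).** For $H^D\le n\le N$, take $f_1=f_{x,B}$ with $B=\min\{A,n^{1/(q-2)}\}$. Either $f_2=0$, or $Pf_2^2\le Ch^DB^{2-q}=C\nu/n$.

Use $r=2h$ in $\omega_2$. For $\tau\ge1$, the three ratios $n\,\omega_j(\tau n^{-gp})^2/(\tau\nu)$ are bounded by constant multiples of
$$nh^D\big(n^{-gp}H^{p+D}\big)^{2/(p\vee2)},\qquad n^{1-gp}H^{p\vee D}\log N,\qquad n^{1-gp+(2-p)_+/(q-2)}H^D .\tag{11}$$
At $n=H^D$, all three are $\ll1$ because $g>\max\{\kappa_1,\kappa_3\}$. All three decrease in $n$, except possibly the first when $p>2$. In that case it is a monomial in $n$, and at $n=N$ it is $\ll1$ because $g>\kappa_2$. This proves F3.

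**Step 3 (Condition F2).** Take $B=A$ and $t=Nn^{-1-gp}$. Let $\eta>0$ be small.

For $n\le H^D$, we have $n\omega_1(t)\le1$. For $n\ge H^D$, the first bound in (11), with $\tau=N/n$, gives $n\omega_1(t)\ll\sigma$.

For $n\le H^{s-\eta}$, we have $n\omega_2(t)\le H^{s-\eta}$. For larger $n$, the choice $r=(H^{s-\eta}/n)^{1/D}$ gives
$$n\omega_2(t)\le H^{s-\eta}+C\big[Nn^{1-gp}(n/H^{s-\eta})^{(p/D-1)_+}\log N\big]^{1/2}.$$
The bracket decreases in $n$ because $gp>1+p/D$. At $n=H^{s-\eta}$ it is $\ll H^{2s}$, because $gp>q_0-1=1+D/s$.

Finally,
$$n\omega_3(t)\le\min\{nA,\ N^{1/p}n^{1-1/p-g},\ Nn^{-gp}\}.$$
The first expression is $\ll\sigma$ for $n\le H^{s-\eta}/A$. The third is $\ll\sigma$ for $n\ge H^s$, since $gp>q_0-1$. The middle one is a monomial in $n$, and it is $\ll\sigma$ at $n=H^s$ for the same reason. At $n=H^s/A=H^{s(q-q_0)/(q-1)}$, it equals
$$H^s\big(A^{q-p}n^{-gp}\log N\big)^{1/p}.$$
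This is $\ll\sigma$ because $g>\kappa_4$ implies $gp(q-q_0)>(q_0-1)(q-p)$. For small $\eta$, the bound persists at $n=H^{s-\eta}/A$, and hence on the whole intermediate range. This proves F2.

**Step 4 (The estimator).** Apply Theorem 2 with $K_0$ ranging over the entries of $KU$. Apply it also to the field $(X_i,1)$, with $K_0$ ranging over the entries of $KUU^T$. Together with Step 1, this proves the claims about $T_N$ and $\Sigma_N$.

For large $N$, the smallest eigenvalue of $E\Sigma_N(x)$ is bounded away from zero on $\mathcal X$. Put $\vartheta(x)=(m(x),h\nabla m(x)^T)^T$, with the gradient replaced by zero if $s\le1$. Taylor's formula gives $ET_N-(E\Sigma_N)\vartheta=O(h^s)$ on $\mathcal X$. Hence, uniformly on $\mathcal X$,
$$\hat m-m=\mathbf e_1^T\Sigma_N^{-1}(T_N-\Sigma_N\vartheta)=O_{\mathbb P}(h^s).\qquad∎$$

**Proof of Theorem 4.** Let $X$ be uniform on $[-\frac12,\frac12]^D$, and let $\mathcal X=[-\frac14,\frac14]^D$. Let $Y$ be symmetric and independent of $X$, so that $m\equiv0$. Unless stated otherwise, $Y$ is a random sign. Put $\Sigma=\int KUU^T$. The number $\eta>0$ will be small. We define the arrays for large $N$ and use i.i.d. samples for the remaining $N$.

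**Step 1 (A criterion for failure).** In every construction, the observations are independent given a family $\mathcal L$ of labels. Let $x\in\mathcal X$ and $\beta\in\mathbf R$ be $\mathcal L$-measurable, and let $v$ be a fixed vector with $v_1\ne0$. Suppose that, uniformly on $\mathcal L$-measurable events of probability at least $c$,
$$\begin{gathered}E[\Sigma_N(x)\mid\mathcal L]\to\Sigma,\qquad E[T_N(x)\mid\mathcal L]=\beta v,\\ \operatorname{Var}(T_N(x)\mid\mathcal L)=o(\beta^2),\qquad |\beta|\ge cH^\eta/\sigma.\end{gathered}\tag{12}$$
The entries of $\Sigma_N(x)$ then have conditional variance $O(\sigma^{-2})$. Since $K$ is even, $\mathbf e_1^T\Sigma^{-1}=\mathbf e_1^T$. So $\hat m(x)=\beta(v_1+o_{\mathbb P}(1))$ on these events. As $h^s\ll H^\eta/\sigma$, it suffices to verify (12).

We use the Paley–Zygmund inequality in the following form. For independent signs $\varsigma_Q$, the event $|\sum a_Q\varsigma_Q|\ge\frac12(\sum a_Q^2)^{1/2}$ has probability at least $3/16$.

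**Step 2 (Cells and innovations).** Given $1\le n\le N$, choose a maximal set of centres in $\Gamma_N$ at mutual distance greater than $2n^{1/\delta}$. Assign each location to a nearest centre. By regularity, the resulting cells have size $\asymp n$ and diameter at most $4n^{1/\delta}$.

In Steps 3 and 4 the innovations are i.i.d. Each consists of three independent components: a baseline observation $Z_i^0$, a uniform variable and a label. Each cell uses the label at its centre. The observation $Z_i$ is a function of $Z_i^0$, the uniform variable at $i$, and the label of its cell.

The NED error then vanishes for $r\ge4n^{1/\delta}$, and it never exceeds $2\|Z_i-Z_i^0\|_p$. So the bounds of Assumption 2 hold with constant $1$, for large $N$, provided that
$$n^g\|Z_i-Z_i^0\|_p\to0 .\tag{13}$$

**Step 3 (Shifts: $g<\kappa_1$ or $g<\kappa_2$).** Choose a smooth, compactly supported $\Upsilon$ with $\int K\,\partial_1\Upsilon\ne0$. Take
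$$(n,\theta)=(H^{D+4\eta},H^{-\eta})\ \text{ if }g<\kappa_1,\qquad (n,\theta)=(N,H^\eta/\sigma)\ \text{ if }g<\kappa_2 .$$
The labels are random signs $\varsigma_Q$, and $Z_i^0\sim P$. For $i\in Q$, put $Y_i=Y_i^0$. Let $X_i$ be the preimage of $X_i^0$ under
$$u\mapsto u+\varsigma_QY_i\,\theta h\,\Upsilon(u/h)\,\mathbf e_1 .$$
For large $N$, this map is a diffeomorphism of the cube. Given the labels, $Z_i$ has density $1+\varsigma_Q\theta y\,\partial_1\Upsilon(u/h)$ with respect to $P$. Averaging over $\varsigma_Q$ shows that $Z_i\sim P$. Averaging over $y$ shows that the $X_i$ are i.i.d. uniform given the labels. Hence Assumption 4 holds.

We have $\|Z_i-Z_i^0\|_p\le C\theta h^{1+D/p}$, which gives (13) in both cases for small $\eta$. At $x=0$, take
$$v=\int KU\,\partial_1\Upsilon,\qquad \beta=\frac\theta N\sum_Q\varsigma_Q|Q| .$$
The conditional variance of $T_N(0)$ is $O(\sigma^{-2})$. With probability at least $3/16$, $|\beta|\ge c\theta\sqrt{n/N}=cH^\eta/\sigma$. Thus (12) holds.

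**Step 4 (Clusters: $g<\kappa_4$ or $g<\kappa_3$).** We use the three choices below. In (b) and (c), let $\mathbb P(|Y|>y)=y^{-\bar q}$ for $y\ge1$. Here $\bar q>q$ is so close to $q$ that the relevant strict inequality for $g$ remains true with $\bar q$ in place of $q$. In (a), put $\bar q=q$.

| Case | $y_0$ | $n$ | $\pi$ | $\Theta$ |
|---|---|---|---|---|
| (a) $g<\kappa_4$, $p\ge q_0$ | $1$ | $\sigma H^\eta$ | $n/N$ | $1$ |
| (b) $g<\kappa_4$, $p<q_0$ | $H^{(s+D-2\eta)/(\bar q-1)}$ | $\sigma H^\eta/y_0$ | $n/N$ | $1$ |
| (c) $g<\kappa_3$, $p<2$, $D<s\frac{q-2}{q-1}$ | $H^{(D-\eta)/(\bar q-2)}$ | $H^{D+2\eta}$ | $h^{2D}/y_0^2$ | $H^D$ |

Put $J=\pi N/n$. Then $J=1$ in (a) and (b), and $J\to\infty$ in (c). For small $\eta$, substitution gives $n\to\infty$ and
$$\pi\Theta y_0^{\bar q}\to0,\qquad \pi\Theta H^Dy_0^2\le1,\qquad \pi H^D\to0,\qquad \sqrt J\,ny_0=\sigma H^\eta .\tag{14}$$

The label of a cell $Q$ has three independent parts:

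- an indicator that the cell is *active*, which has probability $\pi$;
- a random sign $\varsigma_Q$;
- a point $x_Q$, which is uniform on $\mathcal X$ in (a) and (b), and equals $0$ in (c).

In an active cell, draw the observations independently as follows. The regressor $X_i$ is uniform on $x_Q+[-h,h]^D$. Independently, $\varsigma_QY_i$ has the law of $|Y|$ conditioned on $[y_0,2y_0]$.

Let $R$ be the law of such an observation, averaged over $\varsigma_Q$ and $x_Q$. Then $dR/dP\le C\Theta y_0^{\bar q}$. By (14),
$$P_0=(P-\pi R)/(1-\pi)$$
is a probability measure. It is symmetric in $y$, and its density with respect to $P$ tends uniformly to $1$. Take $Z_i^0\sim P_0$, and set $Z_i=Z_i^0$ in inactive cells. Then $Z_i\sim P$.

For two locations in one cell, the weighted pair density in Assumption 4 is at most $C+C\pi\Theta H^Dy_0^2\le C$. Observations in different cells are independent. So Assumption 4 holds.

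In all three cases $E|Y|^p<\infty$, so $n^{gp}\|Z_i-Z_i^0\|_p^p\le C\pi y_0^pn^{gp}$. At $\eta=0$, the exponents of $H$ in this bound are, up to logarithmic factors,
$$s(gp-q_0+1),\qquad \frac{s\,[gp(\bar q-q_0)-(q_0-1)(\bar q-p)]}{\bar q-1},\qquad D\Big(gp-2-\frac{2-p}{\bar q-2}\Big)$$
in (a), (b) and (c) respectively. Each is negative, so (13) holds for small $\eta$.

In (a) and (b), exactly one cell $Q$ is active with probability at least $c$, and we take $x=x_Q$. In (c), the number of active cells is $\asymp J$ with probability tending to one, and we take $x=0$. On these events, the number of active locations is $O(\pi N)=o(\sigma^2)$. This gives the first condition in (12).

Let $\bar y=E[\,|Y|\mid y_0\le|Y|\le2y_0]$. Since $K$ is even and $P_0$ is symmetric in $y$, the second condition holds with
$$v=2^{-D}\mathbf e_1,\qquad \beta=\bar y\,\sigma^{-2}\sum_{Q\text{ active}}\varsigma_Q|Q| .$$
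With probability at least $c$, $|\beta|\ge c\sqrt J\,ny_0/\sigma^2=cH^\eta/\sigma$. On that event, the conditional variance of $T_N(x)$ is $O(\sigma^{-2}+Jny_0^2\sigma^{-4})=o(\beta^2)$. Thus (12) holds.

**Step 5 (The remaining cases of $\kappa_3$).** Suppose $p\ge2$, so that $\kappa_3=2/p$. If $D=1$, this is at most $\kappa_1$. If $D\ge2$, then $q_0\ge3$ and it is at most $\kappa_4$.

Suppose instead that $p<2$ and $D\ge s(q-2)/(q-1)$. Then $q_0\ge2+(q-2)/(q-1)$. Since $\kappa_4$ increases with $q_0$,
$$p(\kappa_4-\kappa_3)\ge\frac{(2q-3)(q-p)}{(q-2)^2}-\frac{2q-2-p}{q-2}=\frac{(3-p)(q-1)-1}{(q-2)^2}>0 .$$
Steps 3 and 4 therefore cover every $g<\kappa_Z$, which proves case (i).

**Step 6 (A rare event: case (ii)).** Put $\theta=H^\eta/\sigma$, $\pi=\theta^2$ and $\lambda=h^D/\theta$. Since $s\le D$, we have $\lambda\le1$ for large $N$. Let $R$ be uniform on $[-h,h]^D\times\{1\}$. There is a single label.

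- With probability $\pi$, the sample is i.i.d. with law $\lambda R+(1-\lambda)P$.
- Otherwise, it is i.i.d. with law $P_0=P+\frac{\pi\lambda}{1-\pi}(P-R)$.

The density of $P_0$ with respect to $P$ is $1+O(\theta)$, so $P_0$ is a probability measure for large $N$. Each $Z_i$ has law $P$. The pair densities are at most $C+C\pi(1+\lambda H^D)^2\le C$, so Assumption 4 holds.

Take $\epsilon_i=Z_i$, so that the NED error vanishes. The law of the sample is within total variation distance $\pi$ of a product law. Hence every mixing coefficient between disjoint sets is at most $3\pi$. Regularity gives $\operatorname{diam}\Gamma_N\le CN^{1/\delta}$. Since $\gamma_\epsilon/\delta<\kappa_0$, we have $\pi N^{\gamma_\epsilon/\delta}\to0$ for small $\eta$. So Assumption 2 holds with constant $1$.

With probability $1-\pi$, the sample comes from $P_0$. On this event, (12) holds at $x=0$ with $v=2^{-D}\mathbf e_1$ and $\beta=-\theta/(1-\pi)$. ∎
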